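# The Worst Agent in DIGing-SGLD: Polynomial Bias over Time-Varying Networks and a Sharp Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** DIGing-SGLD, due to Bajwa, Gürbüzbalaban, Kutbay, Zhu and Zulqarnain, combines Langevin sampling with gradient tracking over a time-varying network of $N$ agents. Its guarantee for an individual agent loses a factor $\sqrt N$ against its guarantee for the average error. We determine how much of this loss is real for $\mu$-strongly convex, $L$-smooth potentials. Suppose that the mixing matrices are deterministic and contract disagreement by $\delta$ every $B$ steps, and that the stepsize $\eta$ keeps $\theta=B\sqrt{2\eta L}/(1-\delta)$ below a fixed $\theta_0<1$. Then every agent has asymptotic $2$-Wasserstein error $O(\sqrt\eta\,N^{\theta/2})$. Conversely, if $\mu<L$, $\delta\ge0.9$ and $N\ge1/(\eta L)$, a network of period two forces an error $\Omega(\sqrt\eta\,N^{\theta/5})$ at some agent, even with exact gradients. In this range, a bound $O(\sqrt\eta)$ therefore holds uniformly over agents and network sizes exactly when $\eta=O(1/\log^2N)$. With exact gradients, the growth in $N$ disappears if the network is static or the local potentials are quadratic. Lazy weights do not remove it. For fixed $\delta\ge0.95$, $B$ and $\mu<L$, their worst-case exponent is of order $(\eta L)^{2/3}$ as $\eta\to0$, even when all agents hold the same potential.

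## 1. Introduction

Suppose that $N$ agents want to sample from a density $\pi\propto e^{-f}$ on $\mathbb R^d$, where

$$f(x)=\sum_{i=1}^Nf_i(x)$$

and only agent $i$ has access to $f_i$. This is the situation in Bayesian inference when the data are spread over a network. Without a coordinator, no agent observes the average of the iterates. Each agent must use its own iterate as its sample, so accuracy matters at every agent.

Bajwa et al. [1] proposed DIGing-SGLD for networks whose links change over time. They bound the $2$-Wasserstein error, averaged over the agents, by a geometrically decaying term plus $O(\sqrt\eta)$. To cover all agents at once, they multiply the disagreement term by $\sqrt N$ [1, Corollary 3.19]. Their iteration bound for accuracy $\epsilon$ at every agent is accordingly the one for average accuracy $\epsilon/\sqrt N$.

This factor comes from bounding one summand by a whole sum. One might expect it to be an artifact, because the agents inject independent noise and mixing only averages it. We show that the factor can be removed for small stepsizes, but that a power of $N$ is unavoidable for larger stepsizes at which the method is still stable.

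The mechanism has three parts. A changing network makes the *variances* of the iterates oscillate. A nonlinear gradient turns this into a small oscillation of their *means*, synchronized across many agents. Gradient tracking then amplifies that oscillation as it passes to smaller and smaller groups of agents.

### 1.1 Relation to Prior Work

Decentralized SGLD without tracking (DE-SGLD) was analyzed on static networks in [2]. The tracking recursion and the small-gain analysis used in [1] come from DIGing [3]. Later work on optimization sharpened the dependence on the network. Koloskova et al. [4] identified the role of negative eigenvalues, and Tian et al. [5] obtained exact rates on static graphs. Alghunaim [6] analyzed a variant of stochastic gradient tracking on time-varying graphs with stepsizes independent of $N$. These analyses use Euclidean norms over the whole network, so they do not show how a steady-state error is distributed among the agents.

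For centralized Langevin algorithms we use the bound of Dalalyan and Karagulyan [7]. Its order in $\eta$ was recently improved in [8], and in [9] for stochastic gradients with four moments. Our lower bounds concern $N\ge1/(\eta L)$ and do not rule out such improvements for fixed $N$.

Several of our tools have precedents. The growth of external disturbances along a chain of controlled systems is known as string instability [10]; see also [11]. Our amplifier uses the radial random walk on a regular tree, whose spectrum on $\ell^p$ is classically known to depend on $p$ [12]. Our stability estimate is a sector-bound argument in the spirit of [13, 5]. The weighted variance identity that we use for lazy matrices appears in consensus theory [14].

To our knowledge, it has not been shown before that the sampler generates the disturbance itself, with fixed potentials and exact gradients, nor how large the resulting error can be.

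### 1.2 Our Contributions

We work under the assumptions of [1], with $\theta\le\theta_0<1$.

We first replace $\sqrt N$ by $N^{\theta/2}$ in a finite-time bound (Theorem 3.1). This factor is less than $1.5$ for every stepsize allowed in [1].

We then prove a lower bound with the factor $N^{\theta/5}$ for $\mu<L$, $\delta\ge0.9$ and $N\ge1/(\eta L)$ (Theorem 3.2). This locates the threshold $\eta\asymp1/\log^2N$. For $B=1$, the exponent in our example tends to $1/2$ as $\theta\to1$.

Finally, we identify what the effect depends on. With exact gradients it requires both a time-varying network and a non-quadratic potential (Theorem 3.4). It requires neither negative eigenvalues nor heterogeneous data. For lazy weights, $\delta\ge0.95$, $\mu<L$ and small $\eta$, we prove upper and lower exponents of order $(\eta L)^{2/3}$, the lower one with identical potentials (Theorem 3.5).

### 1.3 Notation

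We write $|\cdot|$ for the Euclidean norm and the operator norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Superscripts on vectors and matrices are time indices. An $N\times N$ matrix acts on stacked vectors $x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$ through its Kronecker product with $I_d$. We set $J=\mathbf 1\mathbf 1^\top/N$, $\bar x=N^{-1}\sum_ix_i$ and $\tilde x=x-Jx$.

The class of $\mu$-strongly convex, $L$-smooth functions is $\mathcal S_{\mu,L}$, and $\kappa=L/\mu$. We write $F(x)=\sum_if_i(x_i)$, and $x_*$ is the minimizer of $f$. The $2$-Wasserstein distance from the law of $X$ to $\pi$ is $\mathcal W_2(X,\pi)$.

## 2. Preliminaries and Problem Formulation

### 2.1 DIGing-SGLD over a Time-Varying Network

The algorithm starts from a square-integrable $x^0$ and $y^0=\nabla F(x^0)+\xi^1$, and iterates

$$\begin{aligned}x^{k+1}&=W^kx^k-\eta y^k+\sqrt{2\eta}\,w^{k+1},\\ y^{k+1}&=W^ky^k+\nabla F(x^{k+1})-\nabla F(x^k)+\xi^{k+2}-\xi^{k+1}.\end{aligned}\tag{2.1}$$

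Here $\xi_i^{k+1}$ is the error of the stochastic gradient at $x_i^k$.

**Assumption 2.1.** Given the past, the errors $\xi_1^{k+1},\dots,\xi_N^{k+1}$ are independent and centered, with second moments at most $\sigma^2$. The vector $w^{k+1}$ is standard Gaussian and independent of the past and of $\xi^{k+1}$.

**Assumption 2.2.** The matrices $W^k$ are deterministic, symmetric, entrywise nonnegative and doubly stochastic. For some integer $B\ge1$ and some $\delta\in(0,1)$, we have $|W^{k+B-1}\cdots W^k-J|\le\delta$ for all $k\ge0$.

**Assumption 2.3.** Each $f_i$ belongs to $\mathcal S_{\mu,L}$.

These assumptions are in force throughout, with $N\ge2$. The communication graph at time $k$ is the support of $W^k$. We call the network *lazy* if $W^k_{ii}\ge1/2$ for all $i$ and $k$. The products $\Phi(k,t)=W^{k-1}\cdots W^t$, with $\Phi(k,k)=I$, satisfy

$$|\Phi(k,t)-J|\le\delta^{\lfloor(k-t)/B\rfloor},\qquad \sum_{j\ge0}\delta^{\lfloor j/B\rfloor}=\tau:=\frac B{1-\delta}.\tag{2.2}$$

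### 2.2 The Worst-Agent Bias

Our object of study is

$$\mathcal E=\limsup_{k\to\infty}\ \max_{1\le i\le N}\mathcal W_2(x_i^k,\pi).$$

We use the parameters

$$h=\eta L,\qquad\theta=\tau\sqrt{2h},\qquad\Lambda=\sqrt{\eta\,(d+\sigma^2/L)}.$$

Fix $\theta_0\in(0,1)$. The letters $c$ and $C$, and the constants implicit in $O(\cdot)$, denote positive numbers that depend only on $(\kappa,\delta,B,\theta_0)$. In particular, they do not depend on $N$, $\eta$, $d$ or $k$.

For $B=1$, no general guarantee can extend to $\theta\ge1$. Indeed, take $f_i(x)=L|x|^2/2$ and a static matrix with eigenvalue $-\delta$. The corresponding mode has characteristic polynomial $(z+\delta)^2+h(z-1)$, as in [5], and this has a root $z\le-1$ when $\theta\ge1$.

## 3. The Worst Agent in a Time-Varying Network

### 3.1 Main Results

We begin with an upper bound for an arbitrary group of agents. Let

$$R_0=\|x^0-\mathbf 1\otimes x_*\|+\eta\|\nabla F(x^0)\|+\sqrt{d/(\mu N)}.$$

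**Theorem 3.1.** *If $\theta\le\theta_0$, then for every $k\ge0$ and every nonempty set $S$ of agents,*

$$\frac1{|S|}\sum_{i\in S}\mathcal W_2(x_i^k,\pi)\le C(1-c\eta\mu)^kR_0+C\Lambda\Big(\frac N{|S|}\Big)^{\theta/2}.$$

*In particular, the asymptotic average error is at most $C\Lambda$, and $\mathcal E\le C\Lambda N^{\theta/2}$.*

The next result shows that the exponent has the right order.

**Theorem 3.2.** *Let $\mu<L$, $\delta\ge9/10$, $\theta\le\theta_0$ and $N\ge1/h$. Define $\gamma\in(0,1/2)$ by*

$$4^\gamma+4^{1-\gamma}=5-\frac{\sqrt{2h}}{1-\delta^{1/B}}.\tag{3.1}$$

*Then $\gamma\ge\theta/5$. For every $d$, there are potentials $f_i\in\mathcal S_{\mu,L}$ and a network of period two for which DIGing-SGLD with exact gradients satisfies*

$$\mathcal E\ge c\sqrt{\eta d}\;N^\gamma.$$

*For $B=1$, we have $\gamma\to1/2$ as $\theta\to1$.*

Together, the two theorems give a threshold for the stepsize.

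**Corollary 3.3.** *Fix $\mu<L$, $\delta\ge9/10$, $B$ and $d$. Let the stepsizes $\eta_N\ge1/(LN)$ satisfy $\theta\le\theta_0$. Then $\mathcal E/\sqrt{\eta_N}$ is bounded, uniformly over $N$ and over all instances with exact gradients, if and only if $\eta_N=O(1/\log^2N)$.*

*Remark 1 (Comparison with the bound in [1]).* The four gains in [1] satisfy $\gamma_1\ge\lambda\tau$, $\gamma_2\ge2L$, $\gamma_3\ge N/\lambda$ and $\gamma_4\ge\eta\tau$, where $\lambda$ is the rate parameter used there. Their condition $\gamma_1\gamma_2\gamma_3\gamma_4<1$ thus implies $\theta<N^{-1/2}$, and then $N^{\theta/2}\le e^{1/e}<1.5$.

More generally, Theorem 3.1 gives accuracy $\epsilon$ at every agent with
$$\eta=c\min\Big\{\frac{\epsilon^2}{d+\sigma^2/L},\ \frac1{L\log^2N}\Big\}$$
after $O\big((\eta\mu)^{-1}\log(2+R_0/\epsilon)\big)$ iterations. The stepsize prescribed for this purpose in [1] is at most of order $\epsilon^2/N$.

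Next we show that, with exact gradients, only the means of the iterates can be responsible for growth in $N$.

**Theorem 3.4.** *Let $\theta\le\theta_0$ and $\sigma=0$. Then*

$$\limsup_{k\to\infty}\max_i\|\tilde x_i^k-\mathbb E\tilde x_i^k\|\le C\sqrt{\eta d}.$$

*If, in addition, $W^k$ does not depend on $k$ or all the $f_i$ are quadratic, then $\mathcal E\le C\sqrt{\eta d}$.*

The network in Theorem 3.2 has negative eigenvalues, for which the usual remedy is lazy mixing. This lowers the order of the exponent but does not make it zero.

**Theorem 3.5.**

*(i) If the network is lazy and $\theta\le\theta_0$, then $\mathcal E\le C\Lambda h^{-1/3}N^{13\tau h^{2/3}}$.*

*(ii) There are absolute constants $h_0,c_1>0$ with the following property. Let $\mu<L$, $\delta\ge19/20$ and $h\le h_0$. Then there are a potential $f_\circ\in\mathcal S_{\mu,L}$, an integer $p$ and a number $c_\eta>0$, all independent of $N$, such that for every large $N$ some lazy network of period $p$ gives*

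$$\mathcal E\ge c_\eta N^{c_1h^{2/3}}$$

*with exact gradients and $f_1=\dots=f_N=f_\circ$.*

*Remark 2 (The role of tracking).* On the instances of part (ii), DE-SGLD has worst-agent bias at most $C\sqrt{\eta d}$ for all $N$. We verify this at the end of Section 3.2.2. Thus adding gradient tracking can increase the worst-agent bias by a power of $N$.

### 3.2 Proofs of the Main Results

We first study a linear error system. Applying it to the difference between DIGing-SGLD and a centralized chain gives the upper bounds. We then construct the networks for the lower bounds. The lemmas are proved in Appendix A.

#### 3.2.1 Bounds for the error system

Differences of gradients can be written as

$$\nabla F(x)-\nabla F(x')=H(x-x'),\qquad \mu I\preceq H\preceq LI,\tag{3.2}$$

with $H$ symmetric and block diagonal. To see this, put $e_i=x_i-x_i'$ and $n_i=\nabla f_i(x_i)-\nabla f_i(x_i')-\mu e_i$. Co-coercivity gives $|n_i|^2\le(L-\mu)\langle n_i,e_i\rangle$. So we may take $H_i=\mu I+n_in_i^\top/\langle n_i,e_i\rangle$, or $H_i=\mu I$ if $n_i=0$.

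For any sequence $H^k$ of such matrices, possibly random, consider

$$\begin{aligned}e^{k+1}&=W^ke^k-\eta u^k-\eta o^k,\\ u^{k+1}&=W^ku^k+H^{k+1}e^{k+1}-H^ke^k+v^k.\end{aligned}\tag{3.3}$$

Here $o^k$ and $v^k$ are inputs. We require $Ju^0=JH^0e^0$ and $Jv^k=0$, so that $Ju^k=JH^ke^k$ for all $k$. The first lemma treats the system without inputs and holds pathwise.

**Lemma 3.6.** *Let $\theta\le\theta_0$ and $o^k=v^k=0$, and set $R=|e^0|+\eta|u^0|$. Then*

$$|e^k|\le C\lambda^kR,\qquad|\tilde e^k|\le C(\lambda_1^k+h\lambda^k)R.$$

*Here $\lambda=\sqrt{1-c_0\eta\mu}\ge\lambda_1$, and $c_0,\lambda_1\in(0,1)$ depend only on $(\delta,B,\theta_0)$.*

The second lemma limits how strongly the response to inputs can concentrate on a few agents.

**Lemma 3.7.** *Let $\theta\le\theta_0$ and $e^0=u^0=0$. Suppose that $\|o_i^k\|,\|v_i^k\|\le L\beta$ for all $i$ and $k$. Then, for all $k$ and all nonempty $S$,*

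$$\|e^k\|+\frac{\|u^k\|}L\le C\beta\sqrt N,\qquad\frac1{|S|}\sum_{i\in S}\|e_i^k\|\le C\beta\Big(\frac N{|S|}\Big)^{\theta/2}.$$

#### 3.2.2 Comparison with a centralized chain

Starting from $X^0=x_*$, $\zeta^0=0$ and $\chi^0=\tilde\xi^1$, define

$$\begin{aligned}X^{k+1}&=X^k-\tfrac\eta N\nabla f(X^k)-\eta\bar\xi^{k+1}+\sqrt{2\eta}\,\bar w^{k+1},\\ \zeta^{k+1}&=W^k\zeta^k-\eta\chi^k+\sqrt{2\eta}\,\tilde w^{k+1},\\ \chi^{k+1}&=W^k\chi^k+\tilde\xi^{k+2}-\tilde\xi^{k+1}.\end{aligned}$$

The reference process $r^k=\mathbf 1\otimes X^k+\zeta^k$ is the sum of a centralized chain and the disagreement caused directly by the noise.

**Lemma 3.8.** *If $\theta\le\theta_0$, then for all $i$ and $k$,*

$$\|\zeta_i^k\|+\|r_i^{k+1}-r_i^k\|\le C\Lambda,\qquad \mathcal W_2(X^k,\pi)\le(1-\eta\mu)^kR_0+C\Lambda.$$

**Proof of Theorem 3.1.** Set

$$e^k=x^k-r^k,\qquad u^k=y^k-\chi^k-J\big(\nabla F(r^k)+\xi^{k+1}\big).\tag{3.4}$$

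Let $H^k$ be given by (3.2) for the pair $(x^k,r^k)$. Subtracting the recursions shows that (3.3) holds with $e^0=x^0-\mathbf 1\otimes x_*$, $u^0=\nabla F(x^0)$ and

$$o^k=J\big(\nabla F(r^k)-\nabla F(\mathbf 1\otimes X^k)\big),\qquad v^k=(I-J)\big(\nabla F(r^{k+1})-\nabla F(r^k)\big).$$

By Lemma 3.8, these inputs satisfy the hypothesis of Lemma 3.7 with $\beta=C\Lambda$.

Keeping the matrices $H^k$ fixed, split $(e,u)$ into the response to the initial data and the response to the inputs. Lemma 3.6 bounds the first part, and Lemma 3.7 bounds the second. The theorem now follows from

$$\mathcal W_2(x_i^k,\pi)\le\|e_i^k\|+\|\zeta_i^k\|+\mathcal W_2(X^k,\pi).\tag{3.5}$$

∎

**Proof of Theorem 3.4.** When $\sigma=0$, the difference of two runs with the same Gaussian noise solves (3.3) without inputs. By Lemma 3.6 the initialization is forgotten, so we may take $x^0$ deterministic.

Changing only $w^t$ by a vector $a$ starts such a difference at time $t$, with $e^t=\sqrt{2\eta}\,a$ and $u^t=H^te^t$. This changes $\tilde x^k$ by at most $C\sqrt\eta\,(\lambda_1^{k-t}+h\lambda^{k-t})|a|$. By Cauchy–Schwarz, $\tilde x^k$ is a Lipschitz function of $(w^1,\dots,w^k)$ whose squared Lipschitz constant is at most

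$$C\eta\Big(\frac1{1-\lambda_1^2}+\frac{h^2}{1-\lambda^2}\Big)\le C\eta.$$

The Gaussian Poincaré inequality bounds the variance of each coordinate of $\tilde x_i^k$ by $C\eta$. This proves the first claim.

Since $\bar x^k=X^k+\bar e^k$, the preceding proof gives $\limsup_k\mathcal W_2(\bar x^k,\pi)\le C\sqrt{\eta d}$. It remains to show that $\mathbb E\tilde x^k\to0$ in the two special cases.

If the $f_i$ are quadratic, then $(\mathbb Ex^k-\mathbf 1\otimes x_*,\mathbb Ey^k)$ solves (3.3) without inputs, and Lemma 3.6 applies.

If the network is static, compare $(x^{k+1},y^{k+1})_{k\ge0}$ with a run started from $(x^0,y^0)$ and driven by $w^2,w^3,\dots$. The latter has the same law as the original run. Lemma 3.6 therefore gives $\mathbb E\nabla F(x^{k+1})-\mathbb E\nabla F(x^k)\to0$. Taking expectations in (2.1) and using (2.2), we obtain first $\mathbb E\tilde y^k\to0$ and then $\mathbb E\tilde x^k\to0$. ∎

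Lazy mixing dissipates energy whenever it moves an iterate. This leads to the following bound, which together with (3.5) and Lemma 3.8 proves **Theorem 3.5(i)**.

**Lemma 3.9.** *If the network is lazy and $\theta\le\theta_0$, then the error in (3.4) satisfies*
$$\limsup_k\max_i\|e_i^k\|\le C\Lambda h^{-1/3}N^{13\tau h^{2/3}}.$$

We can also verify Remark 2. With exact gradients, DE-SGLD is the recursion $x^{k+1}=W^kx^k-\eta\nabla F(x^k)+\sqrt{2\eta}\,w^{k+1}$. For identical potentials, its error $e^k=x^k-r^k$ satisfies

$$e^{k+1}=(W^k-\eta H^k)e^k-\eta\big(\nabla F(r^k)-\nabla F(\mathbf 1\otimes X^k)\big).$$

Since $W^k_{ii}\ge1/2\ge h$, we have $|W_{ii}^kI-\eta H_i^k|\le W^k_{ii}-\eta\mu$. Hence
$$\max_i\|e_i^{k+1}\|\le(1-\eta\mu)\max_i\|e_i^k\|+Ch\Lambda,$$
and (3.5) gives the claim.

#### 3.2.3 A layered network

It suffices to prove the lower bounds for $d=1$ and $x^0=0$. Summing the same potentials over $d$ coordinates produces independent copies and multiplies $\mathcal W_2$ by $\sqrt d$.

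**The agents.** Let $m$ be the largest integer with $2(1+4+\dots+4^m)\le N$. Then $N\le11\cdot4^m$. Choose disjoint *blocks* $S_j^+$ and $S_j^-$, each of size $4^j$, for $0\le j\le m$. The remaining agents belong to no block.

**The mixing matrices.** Let $A_0$ be the symmetric matrix with entry $1/(5\cdot4^j)$ between each agent of $S_j^\pm$ and each agent of $S_{j+1}^\pm$ of the same sign, and with all other entries zero. An agent thus gives total weight $4/5$ to the next larger block and $1/5$ to the next smaller one. Put

$$a=\mathbf 1-A_0\mathbf 1\ge0,\qquad A=A_0+\frac{aa^\top}{\mathbf 1^\top a}.$$

The matrix $A$ is symmetric and doubly stochastic. On the normalized indicators of the blocks, $A_0$ acts as two paths with edge weights $2/5$, and it vanishes on their orthogonal complement. Hence $|A_0|\le4/5$. Since $A-A_0$ is positive semidefinite of rank one, eigenvalue interlacing gives $|A-J|\le4/5$.

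Let $\Pi$ be the matrix that averages within every block, and let $\Pi_-$ average within the blocks $S_j^-$ only. Let $Z$ be a permutation matrix with $Z^2=I$ that exchanges $S_j^+$ and $S_j^-$ for each $j$. Each of these matrices leaves the other agents unchanged. Note that $A=\Pi A\Pi$, and that $Z$ commutes with $A$ and $\Pi$.

We use two networks.

* **Network I.** Let $\rho=\delta^{1/B}\ge9/10$, $\alpha=5\rho-4\in[1/2,1)$ and $p=2$. Set
$$W^k=Z\big(\alpha K^k+(1-\alpha)A\big),$$
where $K^k=I$ for even $k$ and $K^k=\Pi$ for odd $k$.

* **Network II.** Let $\rho=19/20$ and $p\ge2$. Set
$$W^k=\tfrac12I+\tfrac14K^k+\tfrac14A,$$
where $K^k=\Pi_-$ if $p$ divides $k$, and $K^k=\Pi$ otherwise.

In both cases $|W^k-J|\le\rho$, so Assumption 2.2 holds under the hypotheses of the respective theorem. Network II is lazy.

We apply the preceding lemmas with $(1,\rho)$ in place of $(B,\delta)$, and hence with

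$$\theta'=\frac{\sqrt{2h}}{1-\rho}$$

in place of $\theta$. For Network I, the inequalities $B\delta(1-\rho)\le1-\delta\le B(1-\rho)$ give $\delta\theta\le\theta'\le\theta$. In particular, $h\le1/200$. For Network II we take $h$ so small that $\theta'\le1/2$, and use $\theta_0=1/2$.

**The potentials.** Let $\varphi(x)=\min\{\max\{x,0\},\sqrt\eta\}$ and $0\le\varepsilon\le1-\mu/L$. For a set $\mathcal K$ of agents to be chosen later, define $f_i\in\mathcal S_{\mu,L}$ by

$$f_i'(x)=Lx-\varepsilon L\,\varphi(x)\,\mathbf 1_{\{i\in\mathcal K\}}.$$

The nonlinear part of the gradient is $b^k=\nabla F(x^k)-Lx^k$. Its entries lie in $[-\varepsilon L\sqrt\eta,0]$.

Let $(\check x,\check y)$ be the run with $\varepsilon=0$ and the same noise. It is a centered Gaussian process. The pair $(x-\check x,\ y-\check y-Jb)$ solves (3.3) from zero initial data, with $H^k=LI$, $o^k=Jb^k$ and $v^k=\tilde b^{k+1}-\tilde b^k$. Lemma 3.7 applies with $\beta=2\varepsilon\sqrt\eta$. Since $\varphi$ is $1$-Lipschitz, every block $S=S_j^\pm$ contained in $\mathcal K$ satisfies

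$$\frac1{|S|}\sum_{i\in S}\mathbb Eb_i^k=-\varepsilon L\Big[\frac1{|S|}\sum_{i\in S}\Psi(\operatorname{Var}\check x_i^k)+O\big(\varepsilon\sqrt\eta\,2^{\theta'(m-j)}\big)\Big].\tag{3.6}$$

Here $\Psi(v)=\mathbb E\varphi(\sqrt v\,w)$ for a standard normal variable $w$. Its derivative with respect to $\sqrt v$ is $\mathbb E\big[w\,\mathbf 1_{\{0<w<\sqrt{\eta/v}\}}\big]$. This lies in $(0,1)$, and it is at least $c$ when $v\le C\eta$.

The next lemma shows that the variances in (3.6) oscillate. Write $\omega=2\pi/p$ and $z=e^{\mathrm i\omega}$.

**Lemma 3.10.** *For $i\in S_j^\pm$,*

$$\operatorname{Var}\check x_i^k=\mathsf U_k+2\eta(1-4^{-j})\mathsf V_k.$$

*The term $\mathsf U_k$ is common to the block and converges to a limit that is at most $C4^{-j}/L$. The sequence $\mathsf V_k$ does not depend on $j$ or $N$, and has the following properties.*

*(a) In Network I, $\mathsf V_k\le3$ for all $k$, and $\mathsf V_k-\mathsf V_l\ge0.09$ for all odd $k\ge3$ and even $l\ge2$.*

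*(b) In Network II, suppose that $1/p$ and $hp$ are below a suitable absolute constant. On the blocks $S_j^-$, the sequence $\mathsf V_k$ converges. On the blocks $S_j^+$, it is bounded and*

$$\psi:=\lim_{n\to\infty}\frac1n\sum_{k<n}z^{-k}\Psi(2\eta\mathsf V_k)$$

*exists and is nonzero.*

Finally, we compute how an oscillation travels to the two agents of $S_0^+\cup S_0^-$. Define $\Delta:\mathbb R^N\to\mathbb R^{m+1}$ by letting $(\Delta x)_j$ be the average of $x$ over $S_j^+$ minus its average over $S_j^-$. For $s\in\mathbb C\setminus[-4/5,4/5]$, let $g=g(s)$ be the solution of $g+4/g=5s$ with $|g|<2$, and set

$$G_j(s)=\frac54\,g^{j+1}\,\frac{1-(g/2)^{2(m+1-j)}}{1-(g/2)^{2(m+2)}}.\tag{3.7}$$

**Lemma 3.11.** *Let $(s_0,\nu)=(1,\theta'/5)$ in Network I and $(s_0,\nu)=\big(4z-3,\,4\sqrt{h(1-z)}\big)$ in Network II. Suppose that $s_0\pm\nu\notin[-4/5,4/5]$. Then some limit point $\hat b$ of $n^{-1}\sum_{k<n}z^{-k}\Delta\mathbb Eb^k$ satisfies*

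$$\mathcal E\ge\frac{|\nu|}{4L}\,\Big|\sum_{j=0}^m\big(G_j(s_0-\nu)-G_j(s_0+\nu)\big)\hat b_j\Big|.$$

#### 3.2.4 Completing the Proofs of Theorem 3.2 and Theorem 3.5

**Proof of Theorem 3.2.** Use Network I. The function $\gamma\mapsto5-4^\gamma-4^{1-\gamma}$ is concave and increases from $0$ to $1$ on $[0,1/2]$. Its slope at $0$ is $3\log4$. Therefore (3.1) gives

$$2\gamma\le\theta'\le3\gamma\log4.\tag{3.8}$$

Since $\theta'\ge0.9\,\theta$, it follows that $\gamma\ge\theta/5$. For $B=1$ we have $\theta'=\theta$, which gives the stated limit of $\gamma$.

Let $C_0$ be a large constant, and suppose first that $N^\gamma\le C_0$. Take $\varepsilon=0$. The target has variance $1/(LN)\le\eta$, whereas $x_i^k$ has variance at least $2\eta$ for $k\ge1$. Thus $\mathcal E\ge(\sqrt2-1)\sqrt\eta$, which suffices in this case.

Now suppose that $N^\gamma>C_0$. Put

$$g=g(1-\nu)=4^\gamma,\qquad\ell=\lceil1/\log g\rceil,\qquad\mathcal K=\bigcup_{m-\ell<j\le m}S_j^+.$$

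We have $g^m\ge N^\gamma/4$. For large $C_0$ this implies $m\ge2/\log g\ge2(\ell-1)$. Every $j$ with $m-\ell<j\le m$ therefore satisfies $j\ge m/2\ge1$. By (3.8), these $j$ also satisfy

$$4^j\ge2^m\ge cm^2\ge c/h,\qquad 2^{\theta'(m-j)}\le8.$$

By Lemma 3.10(a), the variances on $\mathcal K$ are eventually at most $C\eta$, and they are larger at odd times than at even times by at least $c\eta$. Since $z=-1$, equation (3.6) gives

$$\hat b_j\ge\varepsilon L\sqrt\eta\,(c-C\varepsilon)\qquad(m-\ell<j\le m).$$

Fix $\varepsilon$ to be a small constant, so that $\hat b_j\ge cL\sqrt\eta$ for these $j$. For all other $j$ we have $\hat b_j=0$.

It remains to bound the coefficients in Lemma 3.11. Since $0<g(1+\nu)<1$, formula (3.7) gives $G_j(1+\nu)\le5/4$. Since $g^2\le4^{\theta_0}$ and $g^{\ell-1}\le e$, it also gives

$$G_j(1-\nu)\ge g^{j+1}(1-g^2/4)\ge cN^\gamma\qquad(m-\ell<j\le m).$$

Finally, $\nu\ell\ge\theta'/(5\log g)\ge1/4$ by (3.8). For large $C_0$, Lemma 3.11 yields

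$$\mathcal E\ge c\,\nu\ell\,\sqrt\eta\,(cN^\gamma-5/4)\ge c\sqrt\eta\,N^\gamma.$$

∎

**Proof of Theorem 3.5(ii).** Use Network II, and let $\mathcal K$ contain all agents, so that the potentials are identical.

We first choose the period. Near $s=1$, the function $g$ is analytic, with $g(1)=1$ and $g'(1)=-5/3$. For the principal square root, $\operatorname{Re}\nu\ge2\sqrt{h\omega}$ and $|\nu|^2\le16h\omega$. Also $|s_0-1|\le4\omega$ and $|\operatorname{Re}(s_0-1)|\le2\omega^2$. Hence

$$\log|g(s_0\mp\nu)|=\pm\tfrac53\operatorname{Re}\nu+O(\omega^2+h\omega),$$

with an absolute implied constant. Take $p=\lceil C_1h^{-1/3}\rceil$ for a large absolute constant $C_1$, so that $\omega^2$ is a small multiple of $\sqrt{h\omega}$. For $h$ below an absolute constant $h_0$, Lemma 3.10(b) applies, and $g:=g(s_0-\nu)$ satisfies

$$|g(s_0+\nu)|<1,\qquad 4^{c_1h^{2/3}}\le|g|<2\tag{3.9}$$

for an absolute constant $c_1>0$.

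Now fix $h$ and let $N\to\infty$, so that $m\to\infty$. For fixed $t$, the limit of $\mathsf U_k$ on $S^\pm_{m-t}$ tends to zero. Convergent sequences contribute nothing to $\hat b$, because $z\ne1$. Equation (3.6) and Lemma 3.10(b) therefore give

$$\limsup_{N\to\infty}|\hat b_{m-t}+\varepsilon L\psi|\le C\varepsilon L\sqrt\eta\,\min\{1,\varepsilon2^t\}.\tag{3.10}$$

Here we also used $|\hat b_j|\le\varepsilon L\sqrt\eta$ and $|\psi|\le\sqrt\eta$.

By (3.7) and (3.9), the sum $\sum_jG_j(s_0+\nu)\hat b_j$ stays bounded. For the other sum, we have

$$g^{-(m+1)}G_{m-t}(s_0-\nu)\longrightarrow \tfrac54\,g^{-t}\big(1-(g/2)^{2t+2}\big).$$

These coefficients are dominated by a multiple of the summable sequence $|g|^{-t}$. Their limits add up to

$$\Sigma=\frac54\cdot\frac{g\,(4-g^2)}{(g-1)(4-g)}\ne0.$$

Lemma 3.11, (3.10) and dominated convergence now give

$$\liminf_{N\to\infty}\frac{\mathcal E}{|g|^{m+1}}\ge\frac{|\nu|\varepsilon}4\Big(|\Sigma\psi|-C\sqrt\eta\sum_{t\ge0}|g|^{-t}\min\{1,\varepsilon2^t\}\Big).$$

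The series tends to zero as $\varepsilon\to0$, whereas $\Sigma\psi$ does not depend on $\varepsilon$. Fix $\varepsilon>0$ so small that the right-hand side is positive. Since $|g|^m\ge(N/11)^{c_1h^{2/3}}$, the proof is complete. ∎

## 4. Conclusion

For $\theta\le\theta_0<1$, the factor $\sqrt N$ in the individual-agent guarantee for DIGing-SGLD can be reduced to $N^{\theta/2}$. When $\mu<L$, $\delta\ge0.9$ and $N\ge1/(\eta L)$, it cannot be reduced below $N^{\theta/5}$. A stepsize can thus be stable and accurate on average while leaving some agents far from the target.

Our exponents match only up to constant factors, and for lazy networks we have not determined their dependence on $\tau$. We have not tracked how $C$ depends on $(\kappa,\delta,B,\theta_0)$. Our examples also use graphs of large degree and require $\delta\ge0.9$, or $\delta\ge0.95$ in the lazy case. Exact exponents and examples of bounded degree remain open.

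## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 3.6

Write $D^k=H^ke^k$. Let $a_j=\delta^{\lfloor j/B\rfloor}$ for $j\ge0$ and $a_j=0$ for $j<0$. Unrolling (3.3) and using (2.2) gives

$$|\tilde u^k|\le a_k|u^0|+\sum_{t<k}a_{k-1-t}\big(|\tilde D^{t+1}|+|\tilde D^t|\big),\qquad|\tilde e^k|\le a_k|e^0|+\eta\sum_{t<k}a_{k-1-t}|\tilde u^t|.$$

Let $\Gamma_j=\eta\big[(a*a)_{j-1}+(a*a)_{j-2}\big]$, where $*$ denotes convolution. Then $L\sum_j\Gamma_j=2h\tau^2=\theta^2$. Choose $\lambda_1\in(\delta^{1/(2B)},1)$ so close to $1$ that

$$L\sum_j\Gamma_j\lambda_1^{-j}\le\theta^2/\theta_0\le\theta_0.\tag{A.1}$$

This choice depends only on $(\delta,B,\theta_0)$. Combining the two unrolled inequalities gives

$$|\tilde e^k|\le C\lambda_1^{2k}R+\sum_{t<k}\Gamma_{k-t}|\tilde D^t|.\tag{A.2}$$

Take $c_0=\min\{1-\theta_0,1-\lambda_1^2\}$, so that $\lambda\ge\lambda_1$. For sequences, put $\langle x,x'\rangle_n=\sum_{k=0}^n\lambda^{-2k}\langle x^k,x'^k\rangle$, and let $|\cdot|_n$ be the associated norm. Young's convolution inequality applied to (A.2) gives $|\tilde e|_n\le CR+(\theta_0/L)|\tilde D|_n$. Hence

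$$\langle\tilde D,\tilde e\rangle_n\le\frac{\theta_0}L|\tilde D|_n^2+CRL|e|_n.\tag{A.3}$$

The average satisfies $Je^{k+1}=Je^k-\eta JD^k$. Squaring this identity and summing with weights $\lambda^{-2k}$ gives

$$\langle JD,Je\rangle_n\le\frac{R^2-\lambda^{-2n}|Je^{n+1}|^2}{2\eta}+\frac{c_0\mu}2|e|_n^2+\frac\eta2|JD|_n^2.\tag{A.4}$$

On the other hand, $\mu I\preceq H^k\preceq LI$ implies

$$\langle D,e\rangle_n\ge\frac{\theta_0}L|D|_n^2+(1-\theta_0)\mu|e|_n^2.$$

Add (A.3) and (A.4), and compare the sum with this lower bound. Since $\eta/2\le\theta_0/L$, the terms quadratic in $D$ drop out, leaving

$$\lambda^{-2n}|Je^{n+1}|^2\le R^2+2\eta\Big(CRL|e|_n-\frac{(1-\theta_0)\mu}2|e|_n^2\Big)\le(1+Ch\kappa)R^2.$$

Thus $|Je^k|\le C\lambda^kR$. Substituting $|\tilde D^t|\le L|\tilde e^t|+L|Je^t|$ in (A.2), and using $\theta^2=2\tau^2h$ in (A.1), we get

$$|\tilde e^k|\le C(\lambda_1^k+h\lambda^k)R+L\sum_{t<k}\Gamma_{k-t}|\tilde e^t|.$$

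By (A.1) and induction on $k$, it follows that $|\tilde e^k|\le C(1-\theta_0)^{-1}(\lambda_1^k+h\lambda^k)R$. Both claims follow. ∎

### A.2 Proof of Lemma 3.7

The inputs at time $t$ contribute a solution without inputs that starts at time $t+1$ from $(-\eta o^t,\,v^t-\eta H^{t+1}o^t)$. This pair satisfies the constraint on initial data. By Lemma 3.6,

$$|e^k|\le C\eta\sum_{t<k}\lambda^{k-1-t}\big(|o^t|+|v^t|\big).$$

Since $h/(1-\lambda)\le C$, we get $\|e^k\|\le C\beta\sqrt N$. The bound on $u^k$ follows from $Ju^k=JH^ke^k$ and from $\|\tilde u^k\|\le\tau\big(2L\sup_t\|e^t\|+L\beta\sqrt N\big)$.

For the second claim, let $\mathcal Q(\varrho)$ be the set of probability vectors $q\in\mathbb R^N$ with $|q-\mathbf 1/N|\le\varrho$. Put $[x]_q=\sum_iq_i\|x_i\|$. For any product $\Phi$ of consecutive mixing matrices, Minkowski's inequality gives $[\Phi x]_q\le[x]_{\Phi^\top q}$. If $q\in\mathcal Q(\varrho)$, then $\Phi^\top q\in\mathcal Q(\varrho)$. If $\Phi$ has $B$ factors, then even $\Phi^\top q\in\mathcal Q(\delta\varrho)$. Define

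$$M(\varrho)=\frac\beta2+\sup_{k,\ q\in\mathcal Q(\varrho)}[e^k]_q,\qquad V(\varrho)=L\beta+\sup_{k,\ q\in\mathcal Q(\varrho)}[u^k]_q.$$

These quantities are finite by the first claim. For negative times, extend all vectors by zero and put $W^k=J$. Unrolling (3.3) over $B$ steps gives

$$M(\varrho)\le M(\delta\varrho)+B\eta V(\varrho),\qquad V(\varrho)\le V(\delta\varrho)+2BL\,M(\varrho).$$

The combination $Y=M+\sqrt{\eta/(2L)}\,V$ therefore satisfies

$$Y(\varrho)\le Y(\delta\varrho)+\theta(1-\delta)Y(\varrho).$$

By convexity, $\delta^\theta\le1-\theta(1-\delta)$. Hence $Y(\varrho)\le\delta^{-\theta}Y(\delta\varrho)$.

If $\varrho\le N^{-1/2}$, then every $q\in\mathcal Q(\varrho)$ has $|q|^2\le2/N$. In that case, Cauchy–Schwarz and the first claim give $Y(\varrho)\le C\beta$. The uniform distribution on $S$ lies in $\mathcal Q(|S|^{-1/2})$, and $\lceil\log(N/|S|)/(2\log(1/\delta))\rceil$ iterations bring this radius down to at most $N^{-1/2}$. The accumulated factor is at most $\delta^{-1}(N/|S|)^{\theta/2}$. ∎

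### A.3 Proof of Lemma 3.8

For a deterministic $N\times N$ matrix $M$, Assumption 2.1 gives $\|(M\xi^t)_i\|\le\sigma|M|$ and $\|(Mw^t)_i\|\le\sqrt d\,|M|$. Unrolling the recursions for $\chi$ and $\zeta$ and using (2.2), we obtain

$$\|\zeta_i^k\|\le\tau\sqrt{2\eta d}+3\tau^2\eta\sigma\le C\Lambda.$$

The map $x\mapsto x-(\eta/N)\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz, and the noises are conditionally centered. Hence $\|X^k-x_*\|^2\le(2d+\eta\sigma^2)/(\mu N)$. It follows that

$$\|X^{k+1}-X^k\|\le h\|X^k-x_*\|+\eta\sigma+\sqrt{2\eta d}\le C\Lambda,$$

which proves the first claim.

Let $X'$ follow the same recursion as $X$, without the term $\bar\xi$. The same contraction argument gives $\|X^k-X'^k\|^2\le\eta\sigma^2/(\mu N)$. The process $X'$ is the unadjusted Langevin algorithm with stepsize $\eta/N$ for the $N\mu$-strongly convex, $NL$-smooth potential $f$. For $\eta\le2/(\mu+L)$, Theorem 1 of [7] states that

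$$\mathcal W_2(X'^k,\pi)\le(1-\eta\mu)^k\,\mathcal W_2(X'^0,\pi)+1.65\,\kappa\sqrt{\eta d/N}.$$

Finally, $\mathbb E_\pi\langle\nabla f(x),x-x_*\rangle=d$ by integration by parts. Strong convexity then gives $\mathcal W_2(X'^0,\pi)^2\le d/(\mu N)$. ∎

### A.4 Proof of Lemma 3.9

If $h^{-2/3}<9B$, the stated exponent exceeds $1$, and the claim follows from Lemmas 3.6 and 3.7. Otherwise, let $T$ be the largest multiple of $B$ that is at most $h^{-2/3}/9$. Then $T\ge h^{-2/3}/18$.

From (3.4),

$$u^{t+1}-W^tu^t=\nabla F(x^{t+1})-\nabla F(x^t)-J\big(\nabla F(r^{t+1})-\nabla F(r^t)\big).$$

By Lemma 3.8, we can choose $\beta=C\Lambda$ such that $\|o_i^t\|\le L\beta$ and

$$\|(u^{t+1}-W^tu^t)_i\|\le L\|e_i^{t+1}-e_i^t\|+L\beta.\tag{A.5}$$

In this proof we use the seminorms $\|x\|_q=(\sum_iq_i\|x_i\|^2)^{1/2}$ and the quantities

$$M(\varrho)=\limsup_k\sup_{q\in\mathcal Q(\varrho)}\|e^k\|_q,\qquad V(\varrho)=L\beta+\limsup_k\sup_{q\in\mathcal Q(\varrho)}\|u^k\|_q.$$

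Let $Y=M+4T\eta V$. The response of $(e,u)$ to the initial data tends to zero, by Lemma 3.6 and (2.2). So Lemma 3.7 shows that $Y$ is finite. It also gives $Y(\varrho)\le C\beta$ for $\varrho\le1/N$, because then $q_i\le2/N$ for all $i$.

Fix $q\in\mathcal Q(\varrho)$ and a large $k$. Define $q_{k+T}=q$ and $q_t=W^tq_{t+1}$ for $k\le t<k+T$. All these vectors lie in $\mathcal Q(\varrho)$, and $q_k\in\mathcal Q(\varrho')$ with $\varrho'=\delta^{T/B}\varrho$. Below, $M$, $V$ and $Y$ are evaluated at $\varrho$ unless indicated otherwise, and we omit terms that vanish as $k\to\infty$.

Each row of a stochastic matrix $W$ satisfies the variance identity

$$\sum_jW_{ij}|x_j|^2-|(Wx)_i|^2=\sum_jW_{ij}|x_j-(Wx)_i|^2.$$

Keeping only the term $j=i$ and using laziness, we find

$$\begin{aligned}\tfrac12\|(W^t-I)e^t\|_{q_{t+1}}^2&\le\|e^t\|_{q_t}^2-\|W^te^t\|^2_{q_{t+1}}\\&\le\|e^t\|^2_{q_t}-\|e^{t+1}\|^2_{q_{t+1}}+2\eta MV+\eta^2V^2.\end{aligned}$$

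Summed over the window, the right-hand side is at most $(M+T\eta V)^2$. By Cauchy–Schwarz,

$$\sum_{t=k}^{k+T-1}\|e^{t+1}-e^t\|_{q_{t+1}}\le\sqrt{2T}\,(M+T\eta V)+T\eta V\le\sqrt{2T}\,Y.$$

Now unroll both recursions over the window and use (A.5). This gives

$$M\le M(\varrho')+T\eta V,\qquad V\le V(\varrho')+L\sqrt{2T}\,Y+LT\beta.$$

Since $T\eta V\le Y/4$ and $4\sqrt2\,hT^{3/2}\le1/4$, we conclude that

$$Y(\varrho)\le2Y(\varrho')+8hT^2\beta.$$

Starting from $\varrho=1$, iterate this inequality $n=\lceil B\log N/(T\log(1/\delta))\rceil$ times, which brings the radius down to at most $1/N$. We have $2^n\le2N^{13\tau h^{2/3}}$ and $hT^2\le h^{-1/3}$. As $\mathcal Q(1)$ contains every point mass, the lemma follows. ∎

### A.5 Proof of Lemma 3.10

The range and the kernel of $\Pi$ are orthogonal, and both are invariant under every $W^k$. The noise is isotropic and the Hessian is $LI$, so the two corresponding components of $\check x$ are independent.

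The first component at agent $i$ is the average over its block. Let $\mathsf U_k$ be its variance. On the range of $\Pi$, the matrix $W^k$ does not depend on $k$. Since the process starts from zero, $\mathsf U_k$ is a partial sum of squared impulse responses and is nondecreasing. By Lemma 3.6,

$$\mathsf U_k\le C4^{-j}\eta\sum_{t\ge0}\lambda^{2t}\le C4^{-j}/L.$$

On the kernel of $\Pi$ we have $A=0$, and the matrices $W^k$ have a common orthonormal eigenbasis. Along an eigenvector with eigenvalues $\alpha_k$, the pair $(\check x,\eta\check y)/\sqrt{2\eta}$ follows

$$\mathsf x_{k+1}=\alpha_k\mathsf x_k-\mathsf u_k+\mathsf w_{k+1},\qquad\mathsf u_{k+1}=\alpha_k\mathsf u_k+h(\mathsf x_{k+1}-\mathsf x_k).\tag{A.6}$$

The initial data are zero, and the $\mathsf w_k$ are independent standard normal variables. Let $\mathsf x^\circ$ be the solution for $h=0$.

The projection of the $i$th coordinate vector on this kernel has squared norm $1-4^{-j}$. In Network I it splits equally between the two eigenspaces of $Z$, and we let $\mathsf V_k$ be the average of the two values of $\|\mathsf x_k\|^2$. In Network II it lies in a single common eigenspace, and we let $\mathsf V_k=\|\mathsf x_k\|^2$. This gives the variance formula.

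Below, $\mathsf X$ denotes the maximum of $\|\mathsf x_k\|$ over an arbitrary finite horizon.

*(a)* Here $\alpha_k=\pm\alpha$ for even $k$ and $\alpha_k=0$ for odd $k$. By (A.6), $\|\mathsf u_k\|$ is at most $2h\mathsf X$ for even $k$ and at most $4h\mathsf X$ for odd $k$. Therefore $\|\mathsf x_k-\mathsf x_k^\circ\|$ is at most $4h\mathsf X$ for even $k$ and at most $6h\mathsf X$ for odd $k$.

The norm $\|\mathsf x_k^\circ\|$ equals $1$ for even $k\ge2$, and equals $\sqrt{1+\alpha^2}\in[1.118,1.415]$ for odd $k\ge3$. Since $h\le1/200$, we get $\mathsf X\le1.46$. Thus $\|\mathsf x_k\|\le1.03$ for even $k$, and $\|\mathsf x_k\|\ge1.074$ for odd $k\ge3$. The claim follows from $1.074^2-1.03^2>0.09$.

*(b)* On $S_j^-$ we have $\alpha_k=1/2$ for all $k$. On $S_j^+$ we have $\alpha_k=3/4$ if $p$ divides $k$, and $\alpha_k=1/2$ otherwise. In both cases $\|\mathsf u_k\|\le8h\mathsf X$ and $\|\mathsf x_k-\mathsf x^\circ_k\|\le32h\mathsf X$. For small $h$ this gives $\mathsf X\le2$ and $\|\mathsf x_k\|=\|\mathsf x_k^\circ\|+O(h)$. All constants in this part are absolute.

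Advancing time by one period adds nonnegative terms to the sum of squared impulse responses. Hence $\mathsf V_k$ converges on $S_j^-$, and it converges along each residue class modulo $p$ on $S_j^+$. In particular, $\psi$ exists.

On $S_j^+$, we have $\|\mathsf x^\circ_{k+1}\|^2=\alpha_k^2\|\mathsf x^\circ_k\|^2+1$. Along $k\equiv t+1\pmod p$, where $0\le t<p$, the limit of $\|\mathsf x_k^\circ\|^2$ is therefore $4/3+a_*4^{-t}$, with

$$a_*=\frac{5/12}{1-\frac9{16}4^{1-p}}\in\Big[\frac5{12},\frac12\Big].$$

Since the powers of $z$ sum to zero over a period,

$$\psi=\frac1p\sum_{t=0}^{p-1}z^{-(t+1)}\Big[\Psi\big(2\eta(\tfrac43+a_*4^{-t})\big)-\Psi\big(\tfrac83\eta\big)\Big]+O(h\sqrt\eta).$$

Each bracket lies in $[0,C\sqrt\eta\,4^{-t}]$, and the first is at least $c\sqrt\eta$. Using $|z^{-(t+1)}-1|\le\omega(t+1)$, we obtain

$$p\operatorname{Re}\psi\ge\sqrt\eta\,(c-C\omega-Chp)>0.$$

∎

### A.6 Proof of Lemma 3.11

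Let $P$ be the matrix indexed by $0,\dots,m$ with $P_{j,j+1}=4/5$, $P_{j,j-1}=1/5$ and all other entries zero. It is similar to a symmetric path matrix with weights $2/5$, so its spectrum lies in $[-4/5,4/5]$. Since $\Delta a=0$, we have

$$\Delta A=P\Delta,\qquad\Delta K^k=\Delta,\qquad\Delta Z=-\Delta.$$

Hence $\Delta W^k=Q\Delta$ for a matrix $Q$ that does not depend on $k$. In Network I, $Q=-\alpha I-(1-\alpha)P$. In Network II, $Q=(3I+P)/4$.

The sequences $\Delta\mathbb Ex^k$, $\Delta\mathbb Ey^k$ and $\Delta\mathbb Eb^k$ are bounded, by Lemma 3.7 and the comparison with $(\check x,\check y)$. Along a subsequence, their averages against $z^{-k}$ converge to limits $\hat x$, $\hat y$ and $\hat b$. Shifting a bounded sequence by one step multiplies such a limit by $z$. Applying $\Delta\mathbb E$ to (2.1) therefore gives

$$(zI-Q)\hat x=-\eta\hat y,\qquad(zI-Q)\hat y=(z-1)(L\hat x+\hat b).$$

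Eliminating $\hat y$ yields, in both networks,

$$(s_0I-P)^2\hat x=\nu^2(\hat x+\hat b/L).$$

By partial fractions,

$$\hat x=\frac\nu{2L}\Big[\big((s_0-\nu)I-P\big)^{-1}-\big((s_0+\nu)I-P\big)^{-1}\Big]\hat b.$$

As a function of $j$, expression (3.7) is a linear combination of $g^j$ and $(4/g)^j$. It therefore satisfies $sG_j=\frac45G_{j-1}+\frac15G_{j+1}$. Its boundary values are $G_{m+1}=0$ and $G_{-1}=5/4$. Thus $(G_0,\dots,G_m)$ is row $0$ of $(sI-P)^{-1}$.

Finally, $(\Delta\mathbb Ex^k)_0$ is the difference between the means of the two agents in $S_0^+\cup S_0^-$. The distance from each of these means to the mean of $\pi$ is at most that agent's Wasserstein error. Hence $|\hat x_0|\le2\mathcal E$, which is the claim. ∎
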